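# ON THE PREDICTIVE RISK OF SEQUENTIALLY NORMALIZED LEAST SQUARES MIXTURES UNDER MISSPECIFICATION

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

This paper concerns prediction by Sequentially Normalized Least Squares (SNLS) when the normal linear model is wrong. The data are independent and identically distributed (i.i.d.), the response has no atoms given the covariates, and the sample size $n$ is at least a constant multiple of $\ln(1/\delta)$, where $\delta$ is the permitted failure probability. We obtain:

(i) a mixture of SNLS and Cauchy densities that competes, with probability $1-\delta$, with the best covariate subset, coefficients and variance, without any boundedness assumption;

(ii) a proof that, for a fixed subset and any nondegenerate covariate distribution, misspecification costs at most constant factors in the risk and the sample size, plus a term of order $\ln n\,\ln(1/\delta)/n$;

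(iii) examples, with the dimension and $\ln(1/\delta)$ growing as powers of $n$, in which no method avoids this additional term.

Let $(\mathbf z_1,y_1),\ldots,(\mathbf z_n,y_n)$ be independent copies of $(\mathbf z,y)\in\mathbb R^q\times\mathbb R$. Our standing assumption is that

$$\text{the conditional distribution of } y \text{ given } \mathbf z \text{ has no atoms.}\tag{1}$$

The risk of a predictive density $p$ is $R(p)=E\ln 1/p(y\mid\mathbf z)$, the expectation being over a new observation only. Let $\Gamma$ be a finite family of nonempty subsets of $\{1,\ldots,q\}$. For $\gamma\in\Gamma$, write $\mathbf x\in\mathbb R^k$, $k=|\gamma|$, for the corresponding subvector of $\mathbf z$. The smallest risk among the densities $N(\mathbf x'\boldsymbol\beta,\sigma^2)$ is

$$R_\gamma=\tfrac12\ln(2\pi e\sigma_\gamma^2),\qquad \sigma_\gamma^2=\inf_{\boldsymbol\beta}E(y-\mathbf x'\boldsymbol\beta)^2 .$$

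We seek a density $\hat p$, computed from the sample, whose excess risk $R(\hat p)-R_\gamma$ is small.

SNLS was introduced in [1]. Schmidt and Roos [2] posed the twofold task of choosing $\gamma$ and predicting future data, and studied the score asymptotically under misspecification; see also [3]. The closest finite-sample result is due to Mourtada and Gaïffas [4]. Their estimator coincides with SNLS at a fixed variance. They bound its *expected* excess risk, relative to models with that variance, under arbitrary misspecification, and they ask for guarantees that hold with high probability.

Such guarantees do not follow from Markov's inequality, because excess risk can be negative. Indeed, methods that are optimal in expectation can fail with constant probability [5]. For squared loss with $E(y^2\mid\mathbf x)$ bounded, high-probability bounds are given in [5]. For logarithmic loss, van der Hoeven, Zhivotovskiy and Cesa-Bianchi [6] obtain them for generalized linear models. They require bounded covariates, coefficients and log-likelihood ratios, and their dimension term carries a logarithmic factor. For the normal linear model we remove these conditions and that factor, and we also let the variance be unknown.

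## 2. MIXTURES OF SEQUENTIALLY NORMALIZED PREDICTORS

Fix $\gamma$. Let $\hat{\boldsymbol\beta}_t$ be the least squares estimate from the first $t$ observations, and put

$$\mathbf J_t=\sum_{i\le t}\mathbf x_i\mathbf x_i',\qquad c_t(\mathbf x)=\mathbf x'\mathbf J_{t-1}^{-1}\mathbf x .$$

When $\mathbf J_{t-1}$ is invertible, the SNLS error satisfies

$$\hat e_t=y_t-\mathbf x_t'\hat{\boldsymbol\beta}_t=\frac{y_t-\mathbf x_t'\hat{\boldsymbol\beta}_{t-1}}{1+c_t(\mathbf x_t)}.\tag{2}$$

For a fixed scale $v$, normalizing $\exp(-\hat e_t^2/2v^2)$ over $y_t$ therefore gives the density

$$p_{t,v}(\cdot\mid\mathbf x)=N\big(\mathbf x'\hat{\boldsymbol\beta}_{t-1},\;v^2(1+c_t(\mathbf x))^2\big).\tag{3}$$

The method of [1] also normalizes over the variance. If it starts after $m$ observations, it predicts with the Student density proportional to $(1+\hat e_t^2/\sum_{m<i<t}\hat e_i^2)^{-(t-m)/2}$. This version has no distribution-free guarantee.

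**Proposition 1** *Let $x\equiv1$, $m=1$ and $n\ge4$. For every $B$ there is a distribution satisfying (1), with $Ey^2\le1$, under which the Student SNLS density for $y_{n+1}$ has excess risk above $B$ with probability at least $1/20$.*

*Proof.* Let $Z$ be standard normal. Put $y=Z$ with probability $2/n$ and $y=\eta Z$ otherwise. With probability $(1-2/n)^n\ge1/16$, all observed responses have the form $\eta Z_i$. The predictive density then has scale of order $\eta$ and tails of order $|y|^{-n}$. For fixed $Z_1,\ldots,Z_n$, its risk as $\eta\to0$ is

$$\ln\eta+(2/n)\,n\ln(1/\eta)+O(1)\to\infty,$$

whereas $R_\gamma\le\frac12\ln(2\pi e)$. □

Our bounds use the expected increment of the determinant penalty of [2]. Since $1+c_t(\mathbf x_t)=|\mathbf J_t|/|\mathbf J_{t-1}|$, this increment is $\ell(\mathbf J_{t-1})$, where

$$\ell(\mathbf J)=E\ln(1+\mathbf x'\mathbf J^{-1}\mathbf x),$$

and $\ell(\mathbf J)=\infty$ for singular $\mathbf J$. Denote its upper quantile by

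$$\Lambda_\gamma(N,\delta)=\inf\{a:\Pr(\ell(\mathbf J_N)>a)\le\delta\}.$$

For ordinary designs this is $O(k/N)$. For example, suppose that $\boldsymbol\Sigma=E\mathbf x\mathbf x'$ is finite and invertible, and that $\Pr((\mathbf u'\mathbf x)^2\ge\eta\,\mathbf u'\boldsymbol\Sigma\mathbf u)\ge\eta$ for all $\mathbf u$. Once $N\ge C_\eta(k+\ln(1/\delta))$, we have $\mathbf J_N\succeq c_\eta N\boldsymbol\Sigma$ with probability $1-\delta$ [7], and so $\Lambda_\gamma(N,\delta)\le k/(c_\eta N)$.

We now construct the predictor. Choose weights $w_\gamma>0$ that sum to one. Split the sample into three parts of size $r=\lfloor n/3\rfloor$, and set

$$L=4\ln\frac1\delta,\quad K=\Big\lfloor\frac{L}{\ln n}\Big\rfloor,\quad b=\lceil2160L\rceil,\quad m=b\Big\lfloor\frac r{4b}\Big\rfloor,\quad \kappa_\gamma=\ln\frac n{w_\gamma}.$$

*First part: a heavy-tailed density.* For each $\gamma$, find the set $S$ of $r-K$ observations with the smallest residual sum of squares. This is least trimmed squares [8]. Let $\boldsymbol\beta_0$ be its fit and $s^2$ its residual sum of squares, replacing $s$ by one if it vanishes. Define

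$$f_\gamma(y\mid\mathbf z)=\frac{s}{\pi\{s^2+(y-\mathbf x'\boldsymbol\beta_0)^2\}},\qquad f=\sum_\gamma w_\gamma f_\gamma .$$

*Second part: the candidates.* Form $2b$ disjoint groups of $2m/b$ observations. Each choice of $b$ groups gives a sequence of length $2m$. For each $\gamma$, each such sequence, and each scale $v=se^{i/n}$ with integer $|i|\le n^2$, compute (3) along the sequence and form the candidate

$$\frac1m\sum_{t=m+1}^{2m}p_{t,v}.\tag{4}$$

If $\mathbf J_m$ is singular, use $f_\gamma$ instead. Add $f_\gamma$ itself as one further candidate. Enumerate all candidates as $p_j$, and define initial weights $\alpha_1(j)$ by dividing $w_\gamma$ equally among those belonging to $\gamma$.

*Third part: the weights.* For a candidate belonging to $\gamma$, put

$$g_j=f/n+\min\{p_j,\;e^{16\kappa_\gamma}f\}.\tag{5}$$

For $t=1,\ldots,r$, let

$$G_t=\sum_j\alpha_t(j)g_j,\qquad \alpha_{t+1}(j)=\alpha_t(j)\,\frac{1+g_j/G_t}{2},\tag{6}$$

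with the ratio evaluated at the $t$-th observation of the third part. The weights continue to sum to one. Writing $\bar\alpha=r^{-1}\sum_{t\le r}\alpha_t$, we predict with

$$\hat p=\frac{f/n+\sum_j\bar\alpha(j)p_j}{1+1/n}.\tag{7}$$

There are at most $n^K\le e^L$ trimmed fits and $1+4^b(2n^2+1)$ candidates for each $\gamma$. The number of operations is therefore polynomial in $n$, $q$, $|\Gamma|$ and $1/\delta$. The exponent of $1/\delta$ is very large, and we make no claim of practicality.

## 3. FINITE-SAMPLE BEHAVIOR

Let $E_{t-1}$ denote expectation given the observations before time $t$. We have $e^{u-u^2}\le1+u$ for $|u|\le1/2$. Hence any adapted sequence with $|\lambda V_t|\le1/2$ satisfies

$$E\exp\Big\{\sum_t\big(\lambda E_{t-1}V_t-\lambda V_t-\lambda^2V_t^2\big)\Big\}\le1.\tag{8}$$

In the expansion of $\sum\hat e_t^2$ in [2], misspecification enters with a negative sign. The following lemma is a finite-sample counterpart of that observation: after truncation, SNLS errors compete with any linear predictor that has bounded errors, at no cost in the dimension. The pairing of a forward and a reverse martingale is borrowed from [9], and the symmetry argument follows [4, 10]. Note that $\hat e_t$ is defined by projection even for singular designs.

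**Lemma 1** *Let $(\mathbf x_t,y_t)$, $t\le2m$, be i.i.d. Suppose that $\varepsilon_t=y_t-\mathbf x_t'\boldsymbol\beta$ satisfies $\varepsilon_t^2\le a$ for some fixed $\boldsymbol\beta$ and $a>0$. Put $\zeta_t=\min\{\hat e_t^2-\varepsilon_t^2,a\}$. Then, with probability at least $1-e^{-L}$,*

$$\sum_{t=m+1}^{2m}E_{t-1}\zeta_t\le54aL .$$

*Proof.* Fix $t$, and let $(u_1,\ldots,u_t)$ be the projection of $(\varepsilon_1,\ldots,\varepsilon_t)$ onto the column space of the first $t$ rows of the design. The least squares residuals are $\varepsilon_i-u_i$. The numbers $\xi_i=(\varepsilon_i-u_i)^2-\varepsilon_i^2$ thus satisfy $\sum_i\xi_i=-\sum_iu_i^2$.

If $|u_i|\le\sqrt a$, then $|\xi_i|\le3\sqrt a\,|u_i|$. Otherwise $|\min\{\xi_i,a\}|\le a\le\sqrt a\,|u_i|$. In both cases $\min\{\xi_i,a\}^2\le9au_i^2$.

Let $\mathcal G_t$ be generated by the unordered collection of the first $t$ observations and by all later observations in order. Given $\mathcal G_t$, observation $t$ is uniform on that collection. Therefore

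$$E\big(\zeta_t+\zeta_t^2/(9a)\mid\mathcal G_t\big)\le0 .$$

Take $\lambda=1/(27a)$, so that $|\lambda\zeta_t|\le1/27$. On this range $e^{u+u^2}\le1+u+3u^2$, which gives

$$E\big(\exp\{\lambda\zeta_t+\lambda^2\zeta_t^2\}\mid\mathcal G_t\big)\le1 .$$

The variables $\zeta_{t+1},\ldots,\zeta_{2m}$ are $\mathcal G_t$-measurable. Conditioning successively on $\mathcal G_{m+1},\ldots,\mathcal G_{2m}$ shows that $E\exp\sum_t(\lambda\zeta_t+\lambda^2\zeta_t^2)\le1$. Together with (8), the Cauchy–Schwarz inequality yields

$$E\exp\Big\{\frac\lambda2\sum_tE_{t-1}\zeta_t\Big\}\le1,$$

and Markov's inequality finishes the proof. □

The update (6) is the shifted-loss method of [6]. We need a version of their bound with a one-sided hypothesis.

**Lemma 2** *Run (6) on $r$ i.i.d. observations with fixed positive functions $g_i$, and put $\bar G=r^{-1}\sum_tG_t$. Suppose that a fixed index $j$ satisfies $g_j\le e^ag_i$ for all $i$, where $a\ge\max\{3,\ln r\}$. Then, with probability at least $1-e^{-L}$,*

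$$E\ln\frac{g_j}{\bar G}\le\frac{2\ln(1/\alpha_1(j))+2+2aL}{r}.$$

*Proof.* Let $U_t=\ln(g_j/G_t)$ at observation $t$, and let $V_t=\max\{U_t,-a\}\in[-a,a]$. Since $\alpha_{r+1}(j)\le1$, we have $\sum_t\ln\{(1+e^{U_t})/2\}\le\ln(1/\alpha_1(j))$. Replacing $U_t$ by $V_t$ adds at most $re^{-a}\le1$.

The function $(\ln\cosh u)/u^2$ decreases for $u>0$, and $\ln\cosh(a/2)\ge a/4$. Hence

$$\ln\frac{1+e^{V_t}}2=\frac{V_t}2+\ln\cosh\frac{V_t}2\ge\frac{V_t}2+\frac{V_t^2}{4a}.$$

It follows that $\sum_t(V_t+V_t^2/(2a))\le2\ln(1/\alpha_1(j))+2$. By (8) with $\lambda=1/(2a)$, the sum $\sum_tE_{t-1}V_t$ exceeds this bound by at most $2aL$, with the stated probability. By Jensen's inequality, that sum is at least $rE\ln(g_j/\bar G)$. □

The main difficulty is that Lemma 1 needs bounded errors. We will set aside the largest errors. The level at which they are cut is unknown and may be of order $\sqrt{n/L}$. However, the Cauchy component outperforms the normal model on those errors by enough to cancel the dependence on this level.

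**Theorem 1** *There are absolute constants $C_0$ and $C$ with the following property. Let $0<\delta\le1/4$, $n\ge C_0\ln(1/\delta)$ and $N=\lfloor n/C_0\rfloor$. For i.i.d. data from any distribution satisfying (1), with probability at least $1-\delta^2$,*

$$R(\hat p)\le\min_{\gamma\in\Gamma}\left\{R_\gamma+2\Lambda_\gamma(N,\delta)+C\,\frac{\ln(n/w_\gamma)\ln(1/\delta)}n\right\}.\tag{9}$$

*Proof.* The density $\hat p$ is bounded, so its risk is well defined. Fix a minimizing $\gamma$, which is not random, and abbreviate $\Lambda=\Lambda_\gamma(N,\delta)$ and $\kappa=\kappa_\gamma$. We may assume that $\sigma_\gamma$ and $\Lambda$ are finite. In particular, $k\le N$.

The square-integrable residuals $y-\mathbf x'\boldsymbol\beta$ form a finite-dimensional affine space. Thus $\sigma_\gamma^2$ is attained at some $\boldsymbol\beta_*$, and it is positive by (1). Choose units so that $\sigma_\gamma=1$. This changes only the default value of $s$, which plays no role below. Put $\varepsilon=y-\mathbf x'\boldsymbol\beta_*$ and $\varphi=(2\pi)^{-1/2}e^{-\varepsilon^2/2}$. We must bound $E\ln(\varphi/\hat p)$.

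Taking $C_0$ large makes $n$ large, makes $b/n$, $K/n$ and $k/n$ small, and ensures $m\ge n/20$. Any fixed set of at least $n/20$ observations contains $\lfloor C_0/20\rfloor$ disjoint blocks of size $N$. Adding observations cannot increase $\ell$. The Gram matrix $\mathbf J$ of such a set therefore satisfies, for large $C_0$,

$$\Pr(\ell(\mathbf J)>\Lambda)\le\delta^{\lfloor C_0/20\rfloor}\le e^{-b-3L}.\tag{10}$$

*Step 1: the trimmed fit.* By (1) and $r-K>k$, the trimmed residual sum of squares is almost surely positive. Each of the following statements about the first part fails with probability at most $e^{-L}$.

(a) There is a set $S_*$ of $r-K$ observations on which $|\varepsilon|\le n$. Indeed, $\Pr(|\varepsilon|>n)\le n^{-2}$, so $K+1$ exceptions occur with probability at most $n^{-K-1}\le e^{-L}$.

(b) Every intersection of two sets of $r-K$ observations has $\ell(\mathbf J)\le\Lambda$. This follows from (10) and a union bound over at most $n^{2K}\le e^{2L}$ pairs.

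(c) Every half-space in $\mathbb R^{k+1}$ has empirical probability within $1/10$ of its true probability. Here we use the Vapnik–Chervonenkis bound $C\sqrt{(k+L)/r}$ on the largest deviation, which holds with probability $1-e^{-L}$ [11].

Assume (a)–(c). Let $\mathbf J_0$ be the Gram matrix of $S\cap S_*$. For a new observation put $c_0=\mathbf x'\mathbf J_0^{-1}\mathbf x$ and $e_0=y-\mathbf x'\boldsymbol\beta_0$. By (b), $E\ln(1+c_0)\le\Lambda$.

By (a), $s^2\le n^3$. The triangle inequality on $S\cap S_*$ then gives

$$(\boldsymbol\beta_0-\boldsymbol\beta_*)'\mathbf J_0(\boldsymbol\beta_0-\boldsymbol\beta_*)\le4n^3.$$

Consequently

$$s^2+e_0^2\le n^3+2\varepsilon^2+8n^3c_0\le n^4(1+\varepsilon^2)(1+c_0).\tag{11}$$

In Steps 2 and 3 we find a candidate $j$, belonging to $\gamma$ and determined by the first two parts, such that

$$E\ln(\varphi/g_j)\le2\Lambda+C\kappa L/n.\tag{12}$$

*Step 2: the case $s<n^{-10}$.* All observations in $S$ satisfy $|e_0|\le s$. Applying (c) to the half-spaces $e_0>s$ and $e_0<-s$ gives $\Pr(|e_0|\le s)\ge3/4$. On this event $\ln(s^2+e_0^2)\le\ln(2s^2)<0$, and on its complement we use (11). Since $E\ln(1+\varepsilon^2)\le\ln2$,

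$$\begin{aligned}E\ln\frac\varphi{f_\gamma}&\le-\frac12+\frac12\ln\frac\pi2-\ln s+\frac34\ln(2s^2)+4\ln n+\ln2+\Lambda\\&\le\frac12\ln s+4\ln n+1+\Lambda\le\Lambda .\end{aligned}$$

For the candidate $p_j=f_\gamma$ we have $g_j\ge f_\gamma$, because $f\ge w_\gamma f_\gamma$. Thus (12) holds.

*Step 3: the case $s\ge n^{-10}$.* The grid of scales contains some $v\in[1,e^{1/n}]$. From (11),

$$1/f\le e^{15\kappa}(1+\varepsilon^2)(1+c_0).\tag{13}$$

Since $(1+\varepsilon^2)\varphi\le e^{-\varepsilon^2/4}$, this implies

$$\ln\frac{\varphi}{f/n}\le16\kappa-\frac{\varepsilon^2}4+\ln(1+c_0).\tag{14}$$

By (1), there is $H$ with $\Pr(|\varepsilon|>H)=b/n$. Markov's inequality gives $H^2\le n/b$. Call an observation *large* if $|\varepsilon|>H$. The number $B$ of large observations in the second part satisfies $E2^B\le e^{b/3}$, so

$$\Pr(B\ge b)\le e^{b/3}2^{-b}\le e^{-L}.$$

If $B<b$, select the first $b$ groups that contain no large observation. Conditionally on which observations are large, the selected $2m$ observations are i.i.d. from the original distribution conditioned on $|\varepsilon|\le H$. The joint law of the first $m$ has density at most $(1-b/n)^{-m}\le e^b$ with respect to the unconditioned law. Apply (10), and Lemma 1 with $a=H^2+32\kappa$. Except with probability $2e^{-L}$,

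$$\ell(\mathbf J_m)\le\Lambda,\qquad \sum_{t=m+1}^{2m}E_{t-1}\zeta_t\le54aL.\tag{15}$$

Let $p_j$ be the candidate (4) for this sequence and this $v$. Write $h_t$ for (5) with $p_{t,v}$ in place of $p_j$. By concavity, $\ln g_j\ge m^{-1}\sum_t\ln h_t$.

Consider first a new observation that is not large. Then $1+\varepsilon^2\le n$, so (13) gives $e^{16\kappa}f\ge1/(1+c_0)$. Also $p_{t,v}\le1$, because $v\ge1$. Hence

$$h_t\ge\max\{f/n,\;p_{t,v}/(1+c_0)\}.$$

Let $\hat e$ be the error (2) evaluated at the new observation. Formula (3) gives

$$\ln(\varphi/p_{t,v})\le\tfrac12(\hat e^2-\varepsilon^2)+\ln(1+c_t)+1/n .$$

Combining the last two displays with (14), we obtain

$$\ln(\varphi/h_t)\le\tfrac12\min\{\hat e^2-\varepsilon^2,a\}+\ln(1+c_t)+\ln(1+c_0)+1/n .$$

The mean of the minimum, given that the new observation is not large, is exactly $E_{t-1}\zeta_t$.

For a large new observation, (14) gives instead

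$$\ln(\varphi/h_t)\le16\kappa-H^2/4+\ln(1+c_0).$$

Now take expectations and average over $t$. We have $E\ln(1+c_t)\le\ell(\mathbf J_m)$ and $m\ge n/20$, so (15) yields

$$E\ln\frac\varphi{g_j}\le2\Lambda+\frac1n+\frac{540L}n(H^2+32\kappa)+\frac bn\Big(16\kappa-\frac{H^2}4\Big).$$

Because $b\ge2160L$, the total coefficient of $H^2$ is nonpositive. This proves (12).

*Step 4: the weights.* Condition on the first two parts. For every $i$ we have $g_j/g_i\le1+ne^{16\kappa}\le e^{18\kappa}$. The count of candidates gives $\ln(1/\alpha_1(j))\le C(\kappa+L)$. By Lemma 2, except with probability $e^{-L}$,

$$E\ln(g_j/\bar G)\le C\kappa L/n .$$

Finally, $\hat p\ge\bar G/(1+1/n)$ by (5) and (7). Adding (12) proves (9). The total failure probability is at most $7e^{-L}=7\delta^4\le\delta^2$. □

## 4. THE PRICE OF MISSPECIFICATION

Now take a single subset, with $\mathbf z=\mathbf x$, and drop the index $\gamma$ from $\Lambda$. Fix a distribution of $\mathbf x$ that is *nondegenerate*, meaning that it is not concentrated on a proper subspace of $\mathbb R^k$.

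Let $\mathcal M(n,\delta)$ be the infimum of the numbers $a$ such that some method has excess risk at most $a$, with probability at least $1-\delta$, for every conditional distribution satisfying (1) and $\sigma_\gamma<\infty$. Define $\mathcal M_0(n,\delta)$ in the same way, but allow only the conditional distributions $N(\mathbf x'\boldsymbol\beta,1)$. In both definitions the method may know the distribution of $\mathbf x$.

The design term in (9) is unavoidable even when the model is correct and the variance is known.

**Theorem 2** *For every nondegenerate distribution of $\mathbf x$, every $n$, and $0<\delta\le1/16$,*

$$\mathcal M_0(n,\delta)\ge\frac{\Lambda(n,4\delta)}{88}\ge\frac{k}{704\,n}.$$

*Proof.* Write $D$ for Kullback–Leibler divergence. We first show that if $U$ is normal with variance $c>0$ and $p$ is any density, then

$$\Pr\big\{D(N(U,1)\,\|\,p)>\tfrac1{22}\ln(1+c)\big\}>\tfrac12.\tag{16}$$

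Suppose not, and condition $U$ on the complementary event. The resulting variable $U'$ has density at most $2/\sqrt{2\pi c}$, so its entropy is at least $\frac12\ln(\pi c/2)$. Let $Z$ be an independent standard normal variable. The entropy power inequality $e^{2h(U'+Z)}\ge e^{2h(U')}+e^{2h(Z)}$ [12] gives

$$E\,D(N(U',1)\,\|\,p)\ge I(U';U'+Z)\ge\frac12\ln\Big(1+\frac c{4e}\Big)\ge\frac{\ln(1+c)}{8e}.$$

As $8e<22$, this contradicts the definition of $U'$.

Let $0\le a<\Lambda(n,4\delta)$. By nondegeneracy and monotone convergence, the finite quantities

$$\ell_\eta(\mathbf J)=E\big[1\{\|\mathbf x\|\le1/\eta\}\ln\big(1+\mathbf x'(\mathbf J+\eta\mathbf I)^{-1}\mathbf x\big)\big]$$

increase to $\ell(\mathbf J)$ as $\eta\downarrow0$, also for singular $\mathbf J$. Choose $\eta$ such that $\Pr(\ell_\eta(\mathbf J_n)>a)>4\delta$, and give $\boldsymbol\beta$ the prior $N(\mathbf 0,\mathbf I/\eta)$. Its posterior is normal with covariance $(\mathbf J_n+\eta\mathbf I)^{-1}$.

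Condition on data with $\ell_\eta(\mathbf J_n)>a$ and on the method's output. Let $F\in[0,1]$ be the fraction of the integral $\ell_\eta(\mathbf J_n)$ contributed by those $\mathbf x$ for which the event in (16) occurs, with $U=\mathbf x'\boldsymbol\beta$. The posterior mean of $F$ is at least $1/2$, so $F\ge1/4$ with probability at least $1/3$. The excess risk is the mean divergence over $\mathbf x$, and so is at least $F\ell_\eta(\mathbf J_n)/22$. It therefore exceeds $a/88$ with overall probability greater than $\delta$. The same must hold for some fixed $\boldsymbol\beta$, which proves the first inequality.

For the second, suppose that $\Lambda=\Lambda(n,4\delta)$ is finite, and draw $2n$ covariate vectors. Their leverages, the diagonal entries of the projection matrix, sum to the rank. By symmetry, the last $n$ carry at least half of this sum with probability at least $1/2$. With probability at least $1/4$, this happens together with $\ell(\mathbf J_n)\le\Lambda$, and the rank is then $k$.

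When $\mathbf J_n$ is invertible, each of the last $n$ leverages is at most $c/(1+c)\le\ln(1+c)$, where $c=\mathbf x_i'\mathbf J_n^{-1}\mathbf x_i$. Taking the expectation of their sum on the event $\ell(\mathbf J_n)\le\Lambda$ gives $k/8\le n\Lambda$. □

**Corollary 1** *For every nondegenerate distribution of $\mathbf x$, $0<\delta\le1/16$ and $n\ge C_0\ln(1/\delta)$,*

$$\mathcal M_0(n,\delta)\le\mathcal M(n,\delta)\le176\,\mathcal M_0(\lfloor n/C_0\rfloor,\delta)+C\,\frac{\ln n\,\ln(1/\delta)}n.\tag{17}$$

*The upper bound is attained without knowledge of the distribution of $\mathbf x$. If $k\ge\ln n\,\ln(1/\delta)$, the last term can be absorbed into the preceding one by increasing its constant.*

*Proof.* The first inequality holds by definition. Apply Theorem 1 with $4\delta$ in place of $\delta$, note that $(4\delta)^2\le\delta$, and use Theorem 2. □

In expectation, and for a fixed variance, misspecification costs at most a factor of two [4]. At high confidence no constant factor suffices. The construction below hides a small mass in one of many cells, a device used for discrete distributions by Mourtada [13].

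**Theorem 3** *There are absolute constants $C_1,c_1>0$ such that, whenever $k\ge C_1$ and $\ln k\le\ln(1/\delta)\le n/(C_1k)$, some nondegenerate distribution of $\mathbf x\in\mathbb R^k$ satisfies*

$$\mathcal M_0(\lfloor n/C_0\rfloor,\delta)\le C_1\frac{k+\ln(1/\delta)}n,\qquad \mathcal M(n,\delta)\ge c_1\frac{\ln k\,\ln(1/\delta)}n .$$

*Proof.* Put $\lambda=\ln(1/\delta)$, $A=48C_0$, $\rho=A\lambda/n$ and $N=\lfloor n/C_0\rfloor$. For large $C_1$ we have $k\rho\le1$ and $\delta\le1/16$. Let $\mathbf x$ equal each of the $k$ coordinate vectors with probability $\rho$, and let it be zero otherwise. We refer to the coordinate vectors as cells.

Since $N\rho\ge24\lambda$, the Chernoff bound shows that each cell receives at least $N\rho/2$ of $N$ observations, except with probability $k\delta^3\le\delta/2$. Under the correct model, the density $N(\mathbf x'\hat{\boldsymbol\beta}_N,1)$ then has excess risk $\frac\rho2\|\hat{\boldsymbol\beta}_N-\boldsymbol\beta\|^2$. This is at most $1/N$ times a $\chi^2_k$ variable, which is $O(k+\lambda)$ with probability $1-\delta/2$. The first claim follows.

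For the second, put $\theta=1/(8A)$. Suppose that some method $\tilde p$ guarantees excess risk at most $\rho\theta^2(\ln k)/8$ with probability $1-\delta$. Let $\phi$ be the standard normal density, and let $D_j=D(\phi\,\|\,\tilde p_j)$, where $\tilde p_j$ is the prediction in cell $j$.

Consider first the distribution $P_0$ under which $y$ is standard normal and independent of $\mathbf x$. With probability at least $1-\delta$ we have $\sum_jD_j\le\ln k$, and then at least half of the cells satisfy $D_j\le2(\ln k)/k$. A given cell receives more than $2\rho n$ observations with probability at most $e^{-\rho n/3}\le\delta$. Hence, for some fixed $j$, the event

$$\mathcal A=\{D_j\le2(\ln k)/k,\ \text{and cell } j \text{ has at most } 2\rho n \text{ observations}\}$$

has probability at least $(1-\delta)/2-\delta>\sqrt\delta$ under $P_0$.

Let $Q$ be the standard normal distribution conditioned on its upper tail of probability $k^{-1/2}$. For large $k$, its mean $\mu$ satisfies $\mu^2\ge(\ln k)/2$. Define $P_1$ by changing the response distribution in cell $j$ to $(1-\theta)N(0,1)+\theta Q$. On $\mathcal A$, the likelihood ratio of the sample is at least

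$$(1-\theta)^{2\rho n}\ge e^{-4\theta\rho n}=\sqrt\delta.$$

Thus $\mathcal A$ has probability greater than $\delta$ under $P_1$.

Put $u=\tilde p_j/\phi$. The function $u-1-\ln u$ is nonnegative and has mean $D_j$ under $\phi$. Moreover $\ln u\le1+(u-1-\ln u)$, and the density of $Q$ is at most $\sqrt k\,\phi$. On $\mathcal A$, therefore,

$$E_Q\ln u\le1+\sqrt k\,D_j\le3 .$$

All remaining mass of $P_1$ has standard normal responses, on which no density improves on $\phi$. So $R(\tilde p)\ge R(\phi)-3\rho\theta$ under $P_1$. On the other hand, moving the mean in cell $j$ to $\theta\mu$ shows that $R_\gamma\le R(\phi)-\rho\theta^2\mu^2/2$. On $\mathcal A$, the excess risk is thus at least

$$\rho\theta\{\theta(\ln k)/4-3\}>\rho\theta^2(\ln k)/8$$

once $k$ is large. This contradicts the assumed guarantee. □

Taking $\ln(1/\delta)=k=\lfloor n^{1/3}\rfloor$ shows that the last term of (17) is needed in its stated order: misspecification then raises the minimax excess risk by a factor of order $\ln n$. We do not claim that $\ln n$ is necessary for fixed $k$, where Theorem 3 gives only $\ln k$.

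The product $\ln(1/w_\gamma)\ln(1/\delta)$ in (9) is also needed. Let $\Gamma$ consist of the $q$ singletons with equal weights, and let $\delta\le1/16$ and $n\ge C_0\ln(1/\delta)$. Put $\mathbf z=(1+i/q)_{i\le q}$ with probability $\rho=\ln(1/\delta)/(4n)$, and $\mathbf z=(1,\ldots,1)$ otherwise. Let $y$ be $N(6qz_j,1)$ for an unknown $j$. Every singleton has $\Lambda_\gamma(N,\delta)\le4/N$.

With probability at least $\sqrt\delta$ the rare covariate value is absent from the sample, whose law then does not depend on $j$. At that value, the open intervals of radius three around the $q$ possible means are disjoint. Any predictive density gives mass at most $2/q$ to at least half of them. By the data processing inequality, for some $j$ the excess risk is at least $\rho\{0.99\ln(q/2)-\ln2\}$ with probability at least $\sqrt\delta/2>\delta$. For large $q$ this is of order $\ln q\,\ln(1/\delta)/n$.
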